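# Identifiable but Mislabeled: Doubly Exponentially Many Local Maxima in Deep Discrete Encoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep Discrete Encoders (DDEs) are generative models with binary latent layers. They are identifiable when each latent variable has three pure children, but they are fitted by local search. A layer of $K$ binary variables defines $2^K$ mixture components, and identifiability singles out one way to label them by binary vectors. For Bernoulli and Poisson responses and any depth, we construct identifiable DDEs in which all $(2^K)!$ labelings survive as local maxima of the population likelihood. Doubly exponentially many survive even when the weights are random and of any fixed size. With Normal responses, the same mechanism supports only $2^{O(K^3)}$ labelings. For all three response types, a DDE with $O(K)$ observed variables, all of them pure children, already has $K^{\Omega(K)}$ spurious local maxima. Finally, we give an identifiable DDE on which the Varimax spectral initialization, followed by population EM, converges to a wrong representation.

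## 1 Introduction

Identifiability is often offered as a reason to trust a learned representation. If only one parameter value generates the data distribution, then different training runs should discover the same latent variables. This reasoning concerns the global maximizer of the likelihood, whereas a training run returns a local one.

Lee and Gu (2025a) introduced Deep Discrete Encoders, proved their identifiability, and showed that the global maximizer of a penalized likelihood is consistent. They remark that there may be exponentially many local optima, and they propose a spectral initialization to avoid them. Many of the local optima in their simulations violate the identifiability assumptions. One might therefore hope that enough pure children remove the local optima, that checking the fitted graph detects them, or that the spectral initialization escapes them. We show that each of these hopes fails.

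Our starting point is their identifiability proof, which has two steps. A tensor decomposition recovers the $2^K$ mixture components of a latent layer. The additive structure of the model then determines which binary vector labels each component. We show that the labelings excluded in the second step return as local maxima.

**Theorem** (Informal version of Theorems 1–3). *In an identifiable DDE with Bernoulli or Poisson responses, every labeling can be a local maximum of the population likelihood. With random weights and enough observed variables, doubly exponentially many labelings are. With only pure children and a linear number of observed variables, superexponentially many are.*

*For estimation theory*, the consistency theorem therefore cannot be extended to local maximizers. *For computation*, no guarantee for the spectral initialization can follow from the identifiability conditions alone (Theorem 4).

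**Organization.** Section 2 defines the model and reviews related work. Section 3 gives the lower bounds, and Section 4 applies them to the computation pipeline. Section 5 concludes. The proofs are in the Supplement.

## 2 Deep Discrete Encoders and Their Labelings

**Notation.** Write $[K]=\{1,\dots,K\}$, and let $\odot$ denote the entrywise product. For $a\in\{\pm1\}^K$ and $S\subseteq[K]$, put $\chi_S(a)=\prod_{k\in S}a_k$. Subsets of $[K]$ are also viewed as vectors in $\mathbb F_2^K$.

### 2.1 Model Definition

We code latent variables by $\pm1$. The first latent layer $A\in\{\pm1\}^K$ has a strictly positive law $\pi$, generated by the logistic layers above it. The responses $Y_1,\dots,Y_J$ are independent given $A$. A response with parameter $\xi=(b,w)$ has density

$$p_\xi(y\mid a)\propto\exp\{y(b+w\cdot a)-\psi(b+w\cdot a)\}$$

and mean $\mu_\xi(a)=\psi'(b+w\cdot a)$. Here $\psi(x)=\log(1+e^x)$ for Bernoulli responses and $\psi(x)=e^x$ for Poisson responses. A Normal response has mean $b+w\cdot a$ and unknown variance $\gamma$. We measure distances between Normal parameters in the natural coordinates $(b/\gamma,w/\gamma,-1/(2\gamma))$.

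The *parents* of a response are the indices $k$ with $w_k\ne0$. A *pure child* has exactly one parent.

The fitted model has the correct number $K$ of first-layer variables, denoted by $Z$. Its response parameters $\theta=(\theta_1,\dots,\theta_J)$ are unrestricted. Its upper-layer parameters $\omega$ range over a compact set $\Omega$ containing the truth, and give $Z$ the law $q_\omega$. The population log-likelihood is

$$L(\theta,\omega)=\mathbb E\log\sum_z q_\omega(z)\prod_{j=1}^Jp_{\theta_j}(Y_j\mid z).$$

By EM we mean the exact EM algorithm for $L$. In the *independent case*, $\pi$ is uniform, there is one latent layer, and $\omega\in[-1,1]^K$ collects the logits of $Z_1,\dots,Z_K$.

Two parameter values are *equivalent* if they differ by permutations and sign changes of latent variables. We use the following result of Lee and Gu (2025a, Theorem 1 and Proposition 1). If every $A_k$ has three pure children, then the law of $Y$ determines $\pi$ and the response parameters up to equivalence. If the same condition holds in every layer, the whole DDE is identifiable.

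### 2.2 Labelings and Traps

A *labeling* is a bijection $\phi$ of $\{\pm1\}^K$. Two labelings are equivalent if their coordinates agree up to order and sign. There are $(2^K)!/(2^KK!)$ equivalence classes, and the class of the identity is the correct one.

**Definition 1** (Trap). A *trap* for $\phi$ is a product $U$ of closed balls, one for each $\theta_j$, with three properties.

1. At every point of $U\times\Omega$ and for every $a$, we have $\mathbb E[\mathbb P_{\theta,\omega}(Z=\phi(a)\mid Y)\mid A=a]\ge0.99$.
2. Every maximizer of $L$ over $U\times\Omega$ has $\theta$ in the interior of $U$.
3. EM started in $U\times\Omega$ never leaves it.

A trap contains a local maximum by property 2. By property 1, inequivalent labelings give inequivalent local maxima. In an identifiable model, all but at most one of these classes are therefore *spurious*, meaning not global.

To find traps, we regress each response on $\phi(A)$. Define its *fit* by

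$$\xi^\phi=\arg\min_\vartheta\sum_a\pi(a)\,\mathrm{KL}\big(p_\xi(\cdot\mid a)\,\|\,p_\vartheta(\cdot\mid\phi(a))\big).$$

In natural coordinates this objective is strictly convex with compact sublevel sets. The fit thus exists, is unique, and is continuous in $(\xi,\pi)$.

A *design* is a compactly supported law $\nu$ of response parameters. The design of a given DDE is the empirical law of its $J$ true parameters.

**Definition 2** (Stable labeling). Put

$$G_\phi(a,z)=-\int\mathrm{KL}\big(p_\xi(\cdot\mid a)\,\|\,p_{\xi^\phi}(\cdot\mid z)\big)\,\nu(d\xi).$$

The *margin* of $\phi$ is the minimum of $G_\phi(a,\phi(a))-G_\phi(a,z)$ over all $a$ and $z\ne\phi(a)$. The labeling is *stable* if its margin is positive.

Lemma S.1 shows that a stable labeling has a trap once $J$ is large. In the independent case, the local maximum in that trap has a negative definite Hessian and attracts EM. Stability is an open condition, so it survives small changes in $\pi$ and in the weights.

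### 2.3 Connections with Existing Results

Jin et al. (2016) found spurious population maxima for Gaussian mixtures, and Chen et al. (2024) described their structure. Those maxima merge or split components. Ours separate every component correctly and err in the labels, which play no role in an unrestricted mixture. Recodings of latent variables also underlie the non-identifiability results of Hyvärinen and Pajunen (1999) and Locatello et al. (2019). Our models, in contrast, are identifiable.

Later work on binary latent layers has weakened the identifiability conditions (Lee and Gu, 2025b; Zhang, Wang and Gu, 2026). The latter paper also proves consistency of a spectrally initialized stochastic EM variant for Lognormal responses, under small noise and conditions on the design. We know of no earlier lower bound on the number of local maxima of a DDE.

Three ingredients have precedents. Stable labelings are fixed points of a population form of classification EM (Celeux and Govaert, 1992), and passing from hard to soft assignments in a well-separated mixture is a standard idea. Our Fourier criterion resembles the self-predicting Boolean functions of Weinberger and Shayevitz (2019). The family in (S.4) adapts the doubling construction of Vasil'ev (1962) for perfect codes.

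## 3 Lower Bounds on the Number of Local Maxima

### 3.1 Every Labeling Can Be a Local Maximum

**Theorem 1** (All labelings). *Let $K\ge2$.*

*(a) Fix arbitrary upper layers and $\Omega$. For Bernoulli or Poisson responses, there is a bottom layer in which every labeling has a trap. Half of its responses are pure children, with at least three for each $A_k$.*

*(b) In the independent case with Poisson responses, there is such a bottom layer with exactly three pure children for each $A_k$ and all slopes at most $1+\log K$ in absolute value.*

The number of inequivalent local maxima is thus at least

$$\frac{(2^K)!}{2^KK!}=2^{(1-o(1))K2^K}.$$

No DDE can trap more labelings. For $K=5$, the number already exceeds $10^{31}$.

The nonlinearity of the link is essential for this count.

**Proposition 1** (Normal responses). *For Normal responses, any design and any $\pi$ admit at most $2^{9K^3}$ stable labelings.*

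The latent layers of a DDE are always logistic, however. The larger count therefore reappears for Normal responses once there are two latent layers (Remark S.1).

### 3.2 Random Weights

Theorem 1 uses specially chosen responses. We next show that many labelings survive in typical models, however weak the nonlinearity.

Consider the independent case with Bernoulli or Poisson responses. Draw $J$ response parameters independently from a design $\nu$, and add three pure children of slope one for each $A_k$. Assume that, under $\nu$:

- the law of $w$ is invariant under changing the sign of any coordinate;
- $b$ is independent of $w$, and has no atoms in the Bernoulli case.

Call a nonempty set $S\subseteq[K]$ *visible* if it is contained in the parent set of a response with positive $\nu$-probability.

**Theorem 2** (Random weights). *With probability tending to one as $J\to\infty$, the following hold.*

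*(a) For every basis $S_1,\dots,S_K$ of $\mathbb F_2^K$ consisting of visible sets, the labeling $(\chi_{S_1},\dots,\chi_{S_K})$ has a trap. If all sets are visible, this gives more than $2^{K^2-2}/K!$ inequivalent local maxima.*

*(b) Let $n$ be the largest odd integer at most $K/2$. There are at least $2^{2^n-1}$ inequivalent local maxima in each of these cases:*

- *the responses are Poisson, the slopes are i.i.d. from a bounded symmetric law other than the point mass at zero, and $K$ exceeds a constant depending on that law;*
- *the responses are Bernoulli, and the slopes are i.i.d. uniform on $\{\pm\beta\}$ for some $\beta>0$.*

*In the Poisson case of (b), $J=e^{O(K)}$ suffices.*

In sparse models, polynomially many responses are enough.

**Example 1** (A spurious model that passes the identifiability check). Let $K\ge4$. Suppose a response is a pure child with probability $0.99$ and has three parents otherwise. Choose the parents uniformly, and draw their slopes independently from a fixed bounded symmetric law without an atom at zero.

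The four triples in $[4]$ form a basis of $\mathbb F_2^4$. Extend it by one triple with largest element $k$ for each $k\ge5$. This gives $\prod_{k=5}^K\binom{k-1}2=K^{(2-o(1))K}$ bases. With high probability, all of them have traps when $J\ge CK^7\log K$, for a constant $C$.

Up to exponentially small coefficients, the fitted graph is as follows. A response with parent set $S_k$ becomes a pure child of $Z_k$. Every other response, including every true pure child, has no parent. The fitted model thus has many pure children per latent variable and an almost certain posterior. Yet each feature $\chi_{S_k}(A)$ that it decodes is independent of every pair of true latent variables.

### 3.3 Linearly Many Observed Variables

Our last lower bound concerns the simplest DDE and covers all three response types.

**Theorem 3** (Pure children only). *Fix a response type, an intercept $b$, a slope $w>0$, and a variance in the Normal case. There is $m_0$ such that the following holds for every $m\ge m_0$ and every $K$ divisible by four.*

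*In the independent case, give each $A_k$ exactly $m$ pure children of slope $w$ and $m$ of slope $-w$. Then $L$ has at least*

$$\frac{K!}{24^{K/4}(K/4)!}=\exp\Big\{\tfrac34K\log K-O(K)\Big\}$$

*inequivalent spurious local maxima, each with a negative definite Hessian.*

The construction splits the latent variables into groups of four. On each group it uses the labeling

$$\phi(a)=\operatorname{sign}(Ha),\qquad H=\begin{pmatrix}0&1&1&1\\-1&0&1&-1\\-1&-1&0&1\\-1&1&-1&0\end{pmatrix}.\tag{1}$$

Each coordinate of $\phi(A)$ is a signed majority of three true variables, and has correlation $\pm1/2$ with each of them.

## 4 Consequences for the Computation Pipeline

**Penalized likelihood.** Fix a model and let the sample size $N$ grow. The average log-likelihood converges to $L$ uniformly on compact sets, and the penalty of Lee and Gu (2025a) is $o(N)$. By property 2 of Definition 1, their penalized likelihood has a local maximum in every trap with probability tending to one. This presumes that any bound imposed on the coefficients leaves room for the traps.

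**Perfect clustering.** In the models of Theorem 1, suppose an oracle reveals the $2^K$ components. Assign binary labels to them at random and fit the responses to these labels. This starts EM at the center of a trap. It therefore ends with the correct representation with probability exactly $2^KK!/(2^K)!$.

**Spectral initialization.** For Normal responses, the population version of Algorithm 1 of Lee and Gu (2025a) has three steps.

1. Compute the top $K$ eigenvectors of $\operatorname{Cov}(Y)$.
2. Rotate them to a global maximizer $V$ of the Varimax criterion (see Rohe and Zeng, 2023).
3. Put $\widehat Z=\operatorname{sign}(V^\top(Y-\mathbb EY))$ and regress $Y$ on $\widehat Z$.

We take the residual variances as the initial variances.

**Theorem 4** (Failure of the spectral initialization). *Fix $w>0$, a sufficiently large $m$, and any $K$ divisible by four. In the independent case, split $A$ into groups $A'$ of four. For each group and each $k\in[4]$, take $m$ Normal responses with mean $wA'_k$ and $2m$ with mean $w(HA')_k$, all with unit variance.*

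*With or without row normalization in Varimax, EM from the spectral initialization converges to a spurious local maximum. In every group, this maximum decodes the labeling (1).*

One third of these responses are pure children, so the model is identifiable. Up to exponentially small coefficients, the output reverses the roles of the two kinds of response. It gives three parents to every pure child and reports every three-parent response as pure.

## 5 Discussion

Identifiability determines the binary coordinates of a latent layer, but it need not exclude a single wrong choice of coordinates as a local maximum. Adding observed variables turns every stable labeling into a trap. Guarantees for fitting DDEs must therefore rest on further assumptions or on moves that change the labeling directly.

Several questions remain. We have not estimated the basins of these maxima under random initial weights, and our statements about dynamics concern exact EM. Theorem 2 assumes a uniform latent law, and its doubly exponential Bernoulli case assumes slopes of equal magnitude. For Normal responses, the largest possible number of stable labelings lies between $2^{\Omega(K\log K)}$ and $2^{O(K^3)}$.

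# Supplement

## S.1 From Stable Labelings to Traps

For a labeling $\phi$, let $B\ge1$ satisfy three conditions:

- $|b|+\|w\|_1$ and $|\log\gamma|$ are at most $B$ for every true parameter $\xi_j$ and every fit $\xi_j^\phi$;
- $q_\omega(z)\ge e^{-BK}$ for all $z$ and all $\omega\in\Omega$;
- the second moment matrix of $(1,\phi(A))$ has eigenvalues at least $e^{-B}$.

In this section, $C$ and $c$ denote positive constants of the form $e^{O(B)}$ and $e^{-O(B)}$.

**Lemma S.1.** *Suppose $\phi$ has margin at least $\Delta\in(0,1]$ for the design of a DDE, and $J\ge CK\Delta^{-2}\log(2/\Delta)$. Then the balls of radius $r=c\Delta/K$ around the fits $\xi_j^\phi$ form a trap $U$. Every maximizer of $L$ over $U\times\Omega$ has $\theta$ within $e^{-c\Delta^2J}$ of the center of $U$.*

*In the independent case, the Hessian of $L$ is negative definite throughout $U\times\Omega$. The maximizer is unique and interior, and EM converges to it from every point of this set.*

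*Proof.* Call a quantity *negligible* if it is at most $(CJ)^{O(1)}2^Ke^{-c\Delta^2J}$. With a large enough constant in the assumption on $J$, such a quantity is at most $e^{-c'\Delta^2J}$, and is smaller than any prescribed power of $r$.

*Step 1: the posterior concentrates.* Fix $(\theta,\omega)\in U\times\Omega$ and put

$$\Lambda_z=\log\frac{\mathbb P_{\theta,\omega}(Y,z)}{\mathbb P_{\theta,\omega}(Y,\phi(A))},\qquad \varepsilon=1-\mathbb P_{\theta,\omega}(Z=\phi(A)\mid Y).$$

Condition on $A=a$ and let $z\ne\phi(a)$. Then $\Lambda_z$ is a constant of size at most $BK$ plus a sum of $J$ independent terms. Each term is affine in one $Y_j$ and has subexponential norm at most $C$.

At the center of $U$, the sum has mean at most $-\Delta J$. Moving within $U$ changes the mean of each term by at most $CKr\le\Delta/4$. Also $BK\le\Delta J/4$, so $\Lambda_z$ has conditional mean at most $-\Delta J/2$. Bernstein's inequality gives

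$$\mathbb P(\Lambda_z>-\Delta J/4\mid A=a)\le e^{-c\Delta^2J}.$$

Since $\varepsilon\le\min\{1,\sum_{z\ne\phi(a)}e^{\Lambda_z}\}$, a union bound shows that $\mathbb E[\varepsilon\mid A=a]$ is negligible. This proves property 1.

*Step 2: the likelihood is nearly a complete-data likelihood.* Put $Q_j(\vartheta)=\mathbb E\log p_\vartheta(Y_j\mid\phi(A))$. Then

$$L=\sum_jQ_j(\theta_j)+\mathbb E\log q_\omega(\phi(A))+R,\qquad R=\mathbb E\log\sum_ze^{\Lambda_z}.\tag{S.1}$$

The integrand of $R$ equals $-\log(1-\varepsilon)$. Treating $\varepsilon\le1/2$ and $\varepsilon>1/2$ separately bounds it by $2\varepsilon(K+1+\max_z\Lambda_z)$.

Its first derivatives are posterior means of $\partial\Lambda_Z$. Its second derivatives are posterior means of $\partial^2\Lambda_Z$ plus posterior covariances of first derivatives. Since $\Lambda_{\phi(A)}\equiv0$, each is bounded by $\varepsilon$ times a variable with $L^2$ norm $(CJ)^{O(1)}$.

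By Cauchy–Schwarz and $\varepsilon^2\le\varepsilon$, the value of $R$ and its gradient and Hessian in $\theta$ are negligible. In the independent case this includes derivatives in $\omega$.

*Step 3: local maxima and EM.* Each $Q_j$ is maximized at $\xi_j^\phi$ and has Hessian at most $-cI$ on its ball. Let $\theta^\phi$ be the center of $U$. For fixed $\omega$, (S.1) gives

$$L(\theta,\omega)-L(\theta^\phi,\omega)\le-c\|\theta-\theta^\phi\|^2+\|\theta-\theta^\phi\|\sup\|\nabla_\theta R\|.$$

Every maximizer therefore has negligible $\|\theta-\theta^\phi\|$, which proves property 2.

The M-step for response $j$ maximizes a concave function that differs negligibly from $Q_j$ on the ball. On the boundary of the ball, $Q_j$ is at least $cr^2$ below its central value. The update thus lies inside the ball, which proves property 3.

In the independent case, the middle term of (S.1) is strongly concave in $\omega$ and maximized at zero. The same arguments apply to $\omega$, and the full Hessian is negative definite. The EM map is continuous and strictly increases $L$ at nonstationary points. Every limit point of EM is therefore the unique stationary point. ∎

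**Lemma S.2.** *Let every labeling in a family $\Phi$ have margin at least $\Delta\in(0,1]$ for a design $\nu$. Draw $J$ responses independently from $\nu$ and add $3K$ fixed responses. Let $B$ be valid for all these responses and labelings. If*

$$J\ge C\Delta^{-2}\{K\log(2/\Delta)+\log|\Phi|\},$$

*then all labelings in $\Phi$ have traps with probability at least $1-e^{-c\Delta^2J}$.*

*Proof.* Each divergence in Definition 2 is at most $C$. Apply Hoeffding's inequality and a union bound over the $|\Phi|4^K$ triples $(\phi,a,z)$. The added responses change each value of $G_\phi$ by at most $CK/J$. With the stated probability, all empirical margins are at least $\Delta/2$, and Lemma S.1 applies. ∎

**Remark S.1.** Give every observed variable of a Bernoulli DDE $m$ identical pure children of any type, creating a new bottom layer. The identity labeling of the old observed layer is stable, because its fits are exact. The middle term of (S.1) is then the old population likelihood, and $R\to0$ uniformly as $m\to\infty$. Any finite set of strict local maxima of the old model therefore persists in the deeper one.

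## S.2 Proof of Theorem 1 and Proposition 1

For Bernoulli and Poisson responses, the fit $\xi^\phi=(v_0,v)$ is the unique solution of the score equations

$$\mathbb E\big[(1,Z)\,\psi'(v_0+v\cdot Z)\big]=\mathbb E\big[(1,Z)\,\mu_\xi(A)\big],\qquad Z=\phi(A).\tag{S.2}$$

Up to a term not depending on $z$, we have

$$G_\phi(a,z)=\int\{\mu_\xi(a)(v_0+v\cdot z)-\psi(v_0+v\cdot z)\}\,\nu(d\xi).$$

For Poisson responses and uniform $A$, the fit is explicit. Put $t_k=\tanh w_k$ and $M=e^b\prod_k\cosh w_k$, and extend each $\phi_k$ to a multilinear polynomial. Substitution in (S.2) confirms that

$$\mu_\xi(a)=M\prod_k(1+t_ka_k),\qquad\mu_{\xi^\phi}(z)=M\prod_k\big(1+\phi_k(t)z_k\big).\tag{S.3}$$

*Proof of Theorem 1(a).* For each $u\in\{\pm1\}^K$, take a response with linear predictor $\beta(u\cdot a-K)$. For each $k$, take a pure child with predictor $a_k$. Let the design put mass $1/2$, uniformly, on each kind. We show that every labeling $\phi$ is stable for large $\beta$.

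For response $u$, consider the candidate predictor $\beta(\phi(u)\cdot z-K)$. At $z=\phi(u)$ it agrees with the true predictor at $u$. For $a\ne u$, the true predictor $\eta$ at $a$ and the candidate $\eta'$ at $\phi(a)$ both lie in $[-2\beta K,-2\beta]$. Since $0<\psi(x),\psi'(x)\le e^x$, their divergence satisfies

$$\psi(\eta')-\psi(\eta)-\psi'(\eta)(\eta'-\eta)\le(1+2\beta K)e^{-2\beta}\to0.$$

The fit has no larger average divergence, and $\pi$ is positive. Thus, for every $u$ and $a$, the divergence from the true law at $a$ to the fitted law at $\phi(a)$ tends to zero. The fits of the pure children do not depend on $\beta$. Hence $G_\phi(a,\phi(a))$ stays bounded.

Now let $z=\phi(a')$ with $a'\ne a$. The response $u=a$ has true mean $\psi'(0)>0$ at $a$. Its true mean at $a'$ tends to zero, so its fitted mean at $z$ does too. The corresponding divergence tends to infinity, and $G_\phi(a,z)\to-\infty$.

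There are finitely many labelings, so one $\beta$ makes all of them stable. Replicate the responses until Lemma S.1 applies. ∎

*Proof of Theorem 1(b).* Use only the responses indexed by $u$, with $\beta=1+\log K$. Put $\delta=(1+e^{2\beta})^{-1}\le e^{-2}K^{-2}$. Let $P(u,a)$ be the probability of turning $u$ into $a$ by flipping each coordinate independently with probability $\delta$. Put

$$p_{uk}(x)=\sum_{a:\,\phi_k(a)=x}P(u,a).$$

With $\lambda=(1-\delta)^{-K}$, response $u$ has mean $\lambda P(u,a)$. By (S.3), its fitted mean is $\lambda\prod_kp_{uk}(z_k)$. Up to a positive factor and a term not depending on $z$, $G_\phi(a,z)$ equals

$$\sum_k\sum_uP(u,a)\log p_{uk}(z_k)-\sum_u\prod_kp_{uk}(z_k).$$

We have $p_{uk}(-\phi_k(u))\le1-P(u,u)\le K\delta$. Since $\phi$ is a bijection, the last sum lies between zero and $(1+K\delta)^K<1.15$.

If $z_k=\phi_k(a)$, then $p_{uk}(z_k)\ge P(u,a)$, so the $k$th inner sum is at least $-K\delta\log(e/\delta)>-0.3$. Otherwise, the term $u=a$ shows that it is at most $(1-K\delta)\log(K\delta)<-2.5$.

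Every $z\ne\phi(a)$ thus loses at least $2.5-0.3-1.15>1$. Replicate these responses and add three pure children of slope one per latent variable. The effect of the pure children on the margins vanishes as the number of replicates grows, and Lemma S.1 applies. ∎

*Proof of Proposition 1.* For Normal responses, $G_\phi$ is a quadratic polynomial in $(a,z)$. At most $3K^2$ of its coefficients involve $z$. In the space of these coefficients, the equations $G(a,z)=G(a,z')$ with $z\ne z'$ define fewer than $8^K$ hyperplanes.

A stable labeling is the unique maximizer of $G_\phi(a,\cdot)$ for each $a$. It remains so after a small perturbation of the coefficients into an open cell of this arrangement. Each cell determines at most one labeling. Since $h$ hyperplanes in $\mathbb R^d$ form at most $(h+1)^d$ cells, the count is at most $(8^K)^{3K^2}$. ∎

## S.3 Proof of Theorem 2

**Lemma S.3.** *Let $A$ be uniform and the responses Bernoulli or Poisson. Let $\nu$ be the law of $(b,\sigma\odot w)$, where $\sigma$ is uniform on $\{\pm1\}^K$ and independent of $(b,w)$. Suppose that, almost surely, there are numbers $c_k=c_k(b,w)$ with*

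$$\mathbb E_A[\mu_{(b,w)}(x\odot A)\,\phi_k(A)]=c_k\phi_k(x)\qquad\text{for all }x\in\{\pm1\}^K,\ k\in[K].$$

*If $\mathbb P(c_k\ne0)>0$ for every $k$, then $\phi$ is stable. A fitted slope on $Z_k$ vanishes exactly when $c_k=0$.*

*Proof.* Fix $(b,w)$. For the response $(b,\sigma\odot w)$, the right side of (S.2) has a first entry not depending on $\sigma$, and further entries $c_k\phi_k(\sigma)$. As $Z$ is uniform, the fit is $(v_0,\phi(\sigma)\odot v)$, where $(v_0,v)$ does not depend on $\sigma$ and

$$c_k=\mathbb E[Z_k\psi'(v_0+v\cdot Z)].$$

Since $\psi'$ is strictly increasing, $v_k$ and $c_k$ have the same sign and vanish together.

Now average over $\sigma$. The vector $\phi(\sigma)\odot z$ is uniform, so the $\psi$ term of $G_\phi$ does not depend on $z$. The hypothesis also gives $\mathbb E_\sigma[\mu_{(b,w)}(\sigma\odot a)\phi_k(\sigma)]=c_k\phi_k(a)$. Therefore

$$G_\phi(a,\phi(a))-G_\phi(a,z)=2\sum_{k:\,z_k\ne\phi_k(a)}\mathbb E[v_kc_k]>0.\qquad∎$$

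By Lemma S.2, it suffices to prove that the labelings in Theorem 2 are stable for $\nu$.

*Proof of (a).* The map $(\chi_{S_1},\dots,\chi_{S_K})$ is a bijection because the sets form a basis. Each $\chi_S$ satisfies the identity in Lemma S.3, with

$$c_S=\mathbb E[\mu_{(b,w)}(A)\chi_S(A)].$$

For Poisson responses, $c_S=e^b\prod_{k\in S}\sinh w_k\prod_{k\notin S}\cosh w_k$. This is nonzero exactly when $S$ is contained in the parent set.

For Bernoulli responses, $c_S$ vanishes when $S$ is not contained in the parent set. Otherwise it is a rational function of $e^b$, asymptotic to the Poisson expression as $b\to-\infty$. It then has finitely many zeros, which $b$ avoids almost surely. Lemma S.3 applies in both cases.

Distinct unordered bases give inequivalent labelings. Their total number is $\prod_{i=0}^{K-1}(2^K-2^i)/K!>2^{K^2-2}/K!$. ∎

In Example 1, Lemma S.3 gives the stated fitted graph. Each fit has at most one nonzero slope, so $B=O(1)$. The margins are at least a constant multiple of $K^{-3}$, and $\log|\Phi|=O(K\log K)$. Lemma S.2 then gives the stated bound on $J$.

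*Proof of (b).* Write $a=(x,y,a')$ with $x,y\in\{\pm1\}^n$. For any function $g:\{\pm1\}^n\to\{\pm1\}$, define

$$f_g(a)=x_1\cdots x_n\,g(x\odot y)=\sum_{u\in\{\pm1\}^n}g(u)\prod_{i=1}^n\frac{x_i+u_iy_i}2.\tag{S.4}$$

This is a homogeneous multilinear polynomial of degree $n$. Let $\phi$ have the coordinates

$$x_iy_i\ \ (i\le n),\qquad x_ix_n\ \ (i<n),\qquad a',\qquad f_g.$$

The first $K-1$ coordinates determine $a$ up to negating $(x,y)$. Since $n$ is odd, this negation changes $f_g$. Thus $\phi$ is a labeling. Two choices of $g$ give equivalent labelings only if they agree up to sign, so there are $2^{2^n-1}$ classes.

*Bernoulli case.* Take $w=(\beta,\dots,\beta)$ in Lemma S.3. Then $c_S$ depends only on $|S|$ and is almost surely nonzero. Every homogeneous multilinear polynomial therefore satisfies the identity in that lemma, and $\phi$ is stable.

*Poisson case.* Let $\widetilde{\mathbb E}$ denote expectation under $\nu$ reweighted by the factor $M$ in (S.3). Under this law the $t_k$ remain i.i.d. and symmetric, with $|t_k|\le\rho$ for some $\rho<1$. Put $s_p=\widetilde{\mathbb E}\,t_1^p$. Up to a positive factor and a term not depending on $z$, $G_\phi(a,z)$ equals

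$$\sum_kz_kh_k(a)-\widetilde{\mathbb E}\prod_k(1+z_k\phi_k(t)),\qquad h_k(a)=\widetilde{\mathbb E}\Big[\operatorname{artanh}(\phi_k(t))\prod_l(1+t_la_l)\Big].$$

The subtracted expectation equals one. Indeed, expand the product. Each term containing $f_g$ is odd under negating the first $2n$ coordinates of $t$. Each other nonconstant term is a monomial with an odd exponent, because the parity coordinates are linearly independent.

It remains to show that $\phi_k(a)h_k(a)>0$. For a parity coordinate $\chi_S$, sign symmetry gives

$$\chi_S(a)h_k(a)=\widetilde{\mathbb E}[\chi_S(t)\operatorname{artanh}\chi_S(t)]\ge s_2^{|S|}.$$

For the last coordinate, write $h_K=\sum_{p\text{ odd}}I_p/p$, where

$$I_p(a)=\widetilde{\mathbb E}\Big[f_g(t)^p\prod_l(1+t_la_l)\Big].$$

Homogeneity gives $I_1(a)=s_2^nf_g(a)$. To bound the other terms, let $t_i,t_i'$ correspond to $x_i,y_i$, and put $r_i(u)=(t_i+ut_i')/2$ for $u=\pm1$. Expanding (S.4) and discarding terms of odd total degree in a pair gives

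$$I_p(a)=x_1\cdots x_n\sum_{u^1,\dots,u^p}\ \prod_{l=1}^pg(u^l)\ \prod_{i=1}^n\widetilde{\mathbb E}\Big[2r_i(x_iy_i)\prod_{l=1}^pr_i(u^l_i)\Big].$$

The law of $(r_i(1),r_i(-1))$ is invariant under changing either sign. All its mixed moments are therefore nonnegative. We may bound the sum by replacing $g$ with one. Since $r_i(1)+r_i(-1)=t_i$, this yields

$$|I_p(a)|\le\prod_i\widetilde{\mathbb E}[(t_i+x_iy_it_i')\,t_i^p]=s_{p+1}^n\le s_2^n\rho^{n(p-1)}.$$

Once $\rho^{2n}\le1/2$, we obtain

$$f_g(a)h_K(a)\ge s_2^n\Big(1-\frac13\cdot\frac{\rho^{2n}}{1-\rho^{2n}}\Big)\ge\frac23s_2^n.$$

Thus $\phi$ is stable, with margin $e^{-O(K)}$.

Finally, $|\phi_k(t)|\le\max_l|t_l|$ for every $k$, so (S.3) allows $B=O(K)$. The family has $\log|\Phi|\le2^K$. Lemma S.2 shows that $J=e^{O(K)}$ suffices. ∎

## S.4 Proof of Theorems 3 and 4

The next lemma makes the number of children per latent variable independent of $K$.

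**Lemma S.4.** *In the independent case, let $\phi$ be stable for a finite list of responses. Form a block by replicating the list $m$ times. For large $m$, let $\widehat\vartheta$ be the local maximum from Lemma S.1.*

*For any number of disjoint copies of the block, use $\widehat\vartheta$ in each copy and set all slopes between copies to zero. This point is a local maximum of the unrestricted likelihood, with a negative definite Hessian. EM converges to it from every start that has zero slopes between copies and lies in the trap within each copy.*

*Proof.* For two blocks, independence shows that the fits have no slopes between blocks. The function $G$ for the labeling $(\phi,\phi)$ is then the average of the two block functions, so this labeling is stable.

Take $m$ large enough that Lemma S.1 applies to one block and to two, and that $(\widehat\vartheta,\widehat\vartheta)$ lies in the two-block trap. The two-block Hessian there is negative definite.

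Now take any number of blocks. Draw $Y$ from the true law, and draw $Z,Z'$ independently from the fitted posterior. The triples $(Y,Z,Z')$ restricted to different blocks are independent.

By a linear change of the intercepts, let each slope between blocks multiply $z_k-\mathbb EZ_k$. Let $\ell$ be the complete-data log-likelihood. Its derivative in such a slope is

$$\{Y_j-\widehat\mu_j(Z)\}\,\{Z_k-\mathbb EZ_k\},$$

where $\widehat\mu_j$ is the fitted mean. The two factors belong to different blocks. The first has mean zero by stationarity in the intercept, and the second is centered. Derivatives in within-block parameters also have mean zero, so the point is stationary.

By the identity of Louis (1982), the Hessian entry for parameters $\alpha,\alpha'$ is

$$\mathbb E\Big[\partial_\alpha\partial_{\alpha'}\ell(Y,Z)+\partial_\alpha\ell(Y,Z)\{\partial_{\alpha'}\ell(Y,Z)-\partial_{\alpha'}\ell(Y,Z')\}\Big].$$

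Each parameter involves one or two blocks. Suppose some block is involved in $\alpha$ but not in $\alpha'$. The second term then has an independent centered factor from that block.

The first term vanishes unless both parameters belong to the same response. In that case $\alpha$ is a slope between blocks, and the independent factor $Z_k-\mathbb EZ_k$ remains. The entry is therefore zero.

Consequently, the Hessian is block diagonal when parameters are grouped by the set of blocks they involve. Each diagonal block is a principal submatrix of the two-block Hessian, and so is negative definite.

Finally, suppose an EM iterate has no slopes between blocks. Independence shows that the separate blockwise updates solve all the score equations of the M-step. EM thus runs separately in each block, and converges by Lemma S.1. ∎

**The labeling (1).** We have $H^\top H=HH^\top=3I$. For $a\in\{\pm1\}^4$, the entries of $Ha$ are odd and their squares sum to $12$. Their absolute values are thus $3,1,1,1$ in some order, and the same holds for $H^\top a$.

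If $z=\operatorname{sign}(Ha)$, then $a^\top H^\top z=6=\|H^\top z\|_1$. Hence $a=\operatorname{sign}(H^\top z)$, and (1) is a bijection. For uniform $A$ and $Z=\phi(A)$, the correlations of a majority give $\mathbb E[ZA^\top]=H/2$.

*Proof of Theorem 3.* Consider four latent variables, each with one child of either sign. The children of $A_k$ have means $\bar\mu\pm dA_k$ for some $d>0$.

The variable $A_k$ is the majority of the three variables $H_{lk}Z_l$ with $l\ne k$. By symmetry and uniqueness, the fitted natural predictors are $v_0\pm v(H^\top z)_k$. The score equations give $v>0$. In the Normal case, all children have the same fitted variance $\widetilde\gamma$, and we put $\psi(x)=\widetilde\gamma x^2/2$.

Up to a term not depending on $z$,

$$8G_\phi(a,z)=2dv\,z^\top Ha-\sum_k\big\{\psi(v_0+v(H^\top z)_k)+\psi(v_0-v(H^\top z)_k)\big\}.$$

The sum is constant, because the absolute values of $H^\top z$ are always $3,1,1,1$. The first term is uniquely maximized at $z=\operatorname{sign}(Ha)$. Thus $\phi$ is stable.

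Apply Lemma S.4 to each partition of $[K]$ into sets of four. For large $m$, the connected components of the fitted graph recover the partition. The local maxima are therefore inequivalent to one another and to the truth. Identifiability shows that they are spurious, and the number of partitions is as stated. ∎

*Proof of Theorem 4.* In one block, $\mathbb E[ZA^\top]=H/2$ gives the fitted means $w(H^\top z)_k/2$ and $3wz_k/2$ for the two kinds of response. The fitted variance is constant within each kind. Since $\|H^\top z\|^2$ and $\|z\|^2$ are constant, $G_\phi(a,z)$ is a positive multiple of $z^\top Ha$ plus a term not depending on $z$. Thus $\phi$ is stable, and Lemma S.4 gives a spurious local maximum.

It remains to locate the initialization. Let $W$ be the true slope matrix, and let $O$ be the block diagonal orthogonal matrix with blocks $H/\sqrt3$. We have

$$\operatorname{Cov}(Y)=WW^\top+I,\qquad W^\top W=7mw^2I.$$

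The rotations of the top eigenvectors are therefore $WO^\top T/(w\sqrt{7m})$, with $T$ orthogonal. The matrix $WO^\top/w$ consists of $m$ copies of $O^\top$ and $2m$ copies of $\sqrt3\,I$.

The column norms do not depend on $T$, with or without row normalization. Varimax thus maximizes the sum, over the columns $x$ of $T$, of

$$\|O^\top x\|_4^4+h\|x\|_4^4.$$

Here $h=18$ without normalization and $h=2$ with it.

For $x\in\mathbb R^4$, expand $\|H^\top x\|_4^4$. The terms $x_i^3x_j$ cancel by orthogonality, which leaves

$$\|H^\top x\|_4^4\le3\sum_ix_i^4+12\sum_{i<j}x_i^2x_j^2+12\sum_ix_i^2\sum_{\substack{j<l\\ j,l\ne i}}|x_jx_l|\le18\|x\|_2^4-15\|x\|_4^4.$$

The last step uses $2|x_jx_l|\le x_j^2+x_l^2$. Summing over blocks, every unit vector $x\in\mathbb R^K$ satisfies

$$\|O^\top x\|_4^4+h\|x\|_4^4\le2+(h-5/3)\|x\|_4^4\le h+1/3.$$

Equality holds exactly at the signed coordinate vectors. Every Varimax maximizer $T$ is therefore a signed permutation, and we may take $T=I$.

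Then $V^\top Y=w\sqrt{7m}\,OA+\zeta$, where $\zeta$ is standard Normal. Each entry of $OA$ has absolute value at least $1/\sqrt3$. Within a block, $\widehat Z=\phi(A')$ except with probability at most $4e^{-7mw^2/6}$.

The blocks are independent, so the regression on $\widehat Z$ has no slopes between them. Within each block, its parameters converge to the fits $\xi_j^\phi$ as $m\to\infty$. For large $m$, the initialization thus lies in the trap in every block, and Lemma S.4 completes the proof. ∎
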